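# Benign Overfitting at the Stability Threshold of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Su (2023) proved that, with clean labels, the linearly stable minima of stochastic gradient descent (SGD) in two-layer ReLU networks have risk $\tilde O(1/(\eta^2n))$, where $\eta$ is the learning rate (LR) and $n$ the sample size. We ask what happens when the labels carry noise of level $\gamma$, which every global minimum must memorize. For Gaussian inputs in dimension $d$ and $d^{1+c}\le n\le d^{2-c}$, we first determine the exact threshold for the existence of stable interpolating minima. It is $\eta_c=2E_d/(\gamma\sqrt n)$, where $E_d$ is the ground-state energy of an explicit spherical spin glass. We then prove that, as the LR approaches $\eta_c$, the $L^1$ distance from *every* stable interpolating minimum to the target tends to zero, at any width. Thus dynamical stability alone produces benign overfitting for nonlinear targets, at sample sizes where inner-product kernels learn only affine functions. At any fixed fraction of $\eta_c$, some stable minima are inconsistent. The proof also shows that minimum-norm interpolating two-layer ReLU networks are consistent in this regime.

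## 1 Introduction

An over-parameterized network can fit its training set in many ways, and its test error depends on which fit the optimizer selects. Dynamical stability gives one selection rule: SGD is repelled by minima that are too sharp for its LR (Wu et al., 2018; Ma and Ying, 2021). Wu and Su (2023) turned this rule into a generalization theorem. They showed that stability bounds the trace of the Hessian by $2/\eta$, and that for two-layer ReLU networks the trace bounds the path norm. The resulting risk bound, $\tilde O(1/(\eta^2n))$, does not depend on the width.

That theorem assumes clean labels. Much of the puzzle of over-parameterization concerns noisy ones, since networks can fit corrupted labels exactly and still predict well (Zhang et al., 2017). Memorizing noise of level $\gamma$ requires a trace of order $\gamma\sqrt n$. So $1/(\eta^2n)\gtrsim\gamma^2$ at every LR for which a stable global minimum exists, and a bound of this form cannot establish consistency. This leaves two questions.

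- What is the largest LR at which noisy data can be interpolated stably?
- Does stability still force the network to learn the target when it also has to memorize the noise?

**Our contributions.** We answer both questions for two-layer ReLU networks with Gaussian inputs and $d^{1+c}\le n\le d^{2-c}$.

- The critical LR is $(1+o(1))\eta_c$, where $\eta_c=2E_d/(\gamma\sqrt n)$ and $E_d$ is a spin-glass ground-state energy (Theorem 3.1). The same formula holds for a broad class of anisotropic input covariances.
- At LR $\eta_c/\sqrt{1+\delta}$ with $\delta\le1$, the worst $L^1$ error of a stable interpolator lies between constant multiples of $\gamma\delta^{1/2}$ and $\gamma\delta^{1/3}$ (Theorem 4.1). Hence stability guarantees consistency exactly when the LR is asymptotically maximal. The target may be any network whose path norm is $o(\sqrt{n/d}/\log n)$.
- For isotropic inputs, the interpolating networks of minimum weight norm are consistent as well (Corollary 4.2).

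The generalization proof rests on a simple observation. Near the threshold, almost all the weight of an interpolator lies on neurons that are maximally correlated with the noise. The samples whose noise happens to be small barely affect which neurons these are. Those samples therefore act as a validation set inside the training set.

### 1.1 Related works

**Generalization of stable and flat minima.** Mulayoff et al. (2021) related the stability of gradient descent to the smoothness of univariate networks. For noisy univariate data, Qiao et al. (2024) showed that a constant LR prevents interpolation, and they bounded the error of non-interpolating stable minima. With bias terms, flat minima can generalize poorly in high dimensions (Wen et al., 2023; Liang et al., 2025). Like Wu and Su (2023), we use networks without biases. Vardhan et al. (2026) study the flattest interpolators of multi-index data. Our concern is an error that vanishes while the noise level stays fixed.

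**Benign overfitting.** The linear theory is well developed (Bartlett et al., 2020; Wang et al., 2022). In particular, Koehler et al. (2021) derived consistency by matching a sharp complexity bound with a sharp bound on the minimum norm. We follow that plan, but their Gaussian comparison argument does not apply to ReLU features.

For neural networks, the results we know of mainly cover three settings. In the kernel regime, only the affine part of the target is learned when $n\le d^{2-c}$ (Ghorbani et al., 2021; Montanari and Zhong, 2022). For classification, benign overfitting has been proved when $d\gtrsim n$ (Frei et al., 2022; Kornowski et al., 2023; Karhadkar et al., 2024). In dimension one, minimum-norm interpolation is inconsistent (Joshi et al., 2024). Montanari and Urbani (2025) analyze overfitting in large two-layer networks by non-rigorous dynamical mean-field theory.

**Spin glasses.** We use the disorder-chaos argument of Chatterjee (2009), which builds on an interpolation of Latała. The existence of exponentially many nearly orthogonal near-ground states is known for Gaussian models (Chen et al., 2018). Averaging over orthogonal replicas to improve concentration is an idea of Subag (2024), also used by Huang and Sellke (2023).

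**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\hat z=z/\|z\|$, and $\lambda_S$ for the restriction of a vector to $S\subset[n]$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on fixed parameters but not on $d$ or $n$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one.

## 2 Preliminaries

The model is
$$f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j^Tx),\qquad \sigma(t)=\max(t,0),$$
with arbitrary width $m$. The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$. The labels are $y_i=f^*(x_i)+\xi_i$, with independent noise $\xi_i\sim\mathcal N(0,\gamma^2)$. We measure the path norm in the metric of the data and the error in $L^1$:
$$\|\theta\|_{\mathcal P}=\sum_j|a_j|\,\|\Sigma^{1/2}w_j\|,\qquad \operatorname{err}(\theta)=\mathbb E_x|f(x;\theta)-f^*(x)|.$$
The following assumption is in force throughout.

**Assumption 2.1.** The constants $c,\gamma>0$ are fixed, and $d^{1+c}\le n\le d^{2-c}$. The matrix $\Sigma$ is invertible, with $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|=o(d/\log n)$. The target is a deterministic network $f^*=f(\cdot;\theta^*)$ with $\|\theta^*\|_{\mathcal P}=o(\sqrt{n/d}/\log n)$.

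An *interpolator* is a parameter $\theta$ with $f(x_i;\theta)=y_i$ for all $i$. Let $g_i=\nabla_\theta f(x_i;\theta)$, with the convention $\sigma'(0)=0$, and let $G(\theta)=\frac1n\sum_ig_ig_i^T$. At an interpolator with no zero pre-activation, $G(\theta)$ is the Hessian of the empirical square loss. SGD with batch size one linearizes there to
$$\Delta_{t+1}=(I-\eta g_{i_t}g_{i_t}^T)\Delta_t,$$
where the indices $i_t$ are independent and uniform on $[n]$.

**Definition 2.2** (Wu and Su, 2023). An interpolator is *linearly stable* if $\|\mathbb E\Delta_t\Delta_t^T\|_F\le\|\mathbb E\Delta_0\Delta_0^T\|_F$ for all $t$ and all initial distributions.

**Proposition 2.3.** *Linear stability implies $\operatorname{tr}G(\theta)\le2/\eta$. Conversely, $\max_i\|g_i\|^2\le2/\eta$ implies linear stability.*

*Proof.* The first claim is Proposition 3.2 of Wu and Su (2023). Under the second condition, each matrix $I-\eta g_ig_i^T$ has spectral norm at most one, so an update cannot increase the Frobenius norm of the second moment. ∎

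## 3 The critical learning rate

Removing the constant and linear Hermite components of the ReLU leaves
$$\varphi(t)=\frac{|t|}2-\frac1{\sqrt{2\pi}}.$$
For standard Gaussians $Z,Z'$ with correlation $q$, its covariance is
$$K(q)=\mathbb E[\varphi(Z)\varphi(Z')]=\frac{\sqrt{1-q^2}+q\arcsin q-1}{2\pi}.$$
Let $H$ be the centered Gaussian field on $\mathbb S^{d-1}$ with $\mathbb E[H(w)H(w')]=d\,K(w^Tw')$. This is a mixed even spherical spin glass. Define
$$E_d=\frac1d\,\mathbb E\max_wH(w),\qquad \eta_c=\frac{2E_d}{\gamma\sqrt n},\qquad P_0=\frac{\gamma}{E_d}\sqrt{\frac nd}.$$
Lemma A.2 shows that $(2\pi)^{-1/2}-o(1)\le E_d\le1/2$.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) Every interpolator, of any width, has $\operatorname{tr}G(\theta)\ge(1-\varepsilon)\,2/\eta_c$. Hence none is linearly stable when $\eta>\eta_c/(1-\varepsilon)$.*

*(b) Some interpolator is linearly stable for all $\eta\le(1-\varepsilon)\eta_c$. It has at most $4n+2$ more neurons than $\theta^*$, and no zero pre-activation on the training set.*

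Part (b) follows from a uniform interpolation result. Write $z_i=\Sigma^{-1/2}x_i$.

**Proposition 3.2.** *Fix $\varepsilon>0$. W.h.p., the following holds for every nonzero $v\in\mathbb R^n$. Let*
$$P=(1+\varepsilon)\frac{\|v\|}{E_d\sqrt d}+\|v\|_\infty\log^{10}n.$$
*There are at most $2n+1$ unit vectors $w_j$, with signs $s_j$ and probability weights $p_j$, such that all $w_j^Tz_i$ are nonzero and, for all $i$,*
$$v_i=\frac P2\sum_jp_js_j|w_j^Tz_i|,\qquad \sum_jp_j(w_j^Tz_i)^2\le1+\varepsilon.$$

The second condition keeps every per-sample gradient norm close to its ideal value. It closes the gap between the two conditions in Proposition 2.3.

**Proof idea.** The full proofs are in Appendix B. The correlation of a neuron with the noise, $\sum_i\xi_i\varphi(w^Tz_i)$, behaves like a multiple of $H(w)$. Its maximum is about $E_d\sqrt d\,\|\xi\|$, so fitting $\xi$ requires path norm about $P_0$.

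By duality, attaining this value requires a neuron with nearly optimal correlation for *every* spread-out direction $\lambda\in\mathbb R^n$. For a fixed direction, disorder chaos supplies about $d/\log n$ orthogonal such neurons. Their average correlation concentrates with failure probability $e^{-\Omega(d^2/\log n)}$, which permits a union bound over directions. A separate argument handles the largest coordinates of $\lambda$.

## 4 Generalization of stable minima

**Theorem 4.1.** *Fix $\delta>0$ and let $\eta=\eta_c/\sqrt{1+\delta}$.*

*(a) W.h.p., every interpolator with $\operatorname{tr}G(\theta)\le2/\eta$, and in particular every linearly stable interpolator of any width, satisfies*
$$\operatorname{err}(\theta)\le6\gamma\max(\delta^{1/3},\delta^{1/2}).$$

*(b) Fix $0<t<\gamma\sqrt\delta$. W.h.p., some linearly stable interpolator has $\operatorname{err}(\theta)\ge\sqrt{2/\pi}\;t$.*

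**Corollary 4.2** (Benign overfitting). *There is a deterministic sequence $\eta=(1-o(1))\eta_c$ such that, w.h.p., linearly stable interpolators exist and all of them have $\operatorname{err}(\theta)=o(1)$.*

*The same error bound holds for all interpolators whose $\operatorname{tr}G(\theta)$ is within a factor $1+o(1)$ of the infimum over interpolators. When $\Sigma=I_d$, it also holds with $\|\theta\|^2$ in place of $\operatorname{tr}G(\theta)$.*

For example, $n=d^{1.01}$ noisy samples suffice to learn every target of bounded path norm, such as $|x^{(1)}|$ when $\Sigma=I_d$, while fitting all labels exactly.

**Proof idea.** The full proof is in Appendix C. Take $\gamma=1$ and let $I$ be the set of samples with $|\xi_i|\le\tau$. It contains a fraction of order $\tau$ of the samples, but only a fraction of order $\tau^3$ of the noise energy. Fitting the other samples therefore uses all but a fraction $O(\delta+\tau^3)$ of the available path norm.

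The networks that fit those other samples within the budget form a class that is independent of the inputs in $I$. We show that its Rademacher complexity on $I$ is $O(\sqrt{(\delta+\tau^3)/\tau})$. An interpolator is within $\tau$ of $f^*$ on $I$, so
$$\operatorname{err}(\theta)\lesssim\tau+\sqrt{\delta/\tau}.$$
The choice $\tau=\delta^{1/3}$ gives the bound.

**Comparison with existing works.** The argument of Wu and Su (2023) uses the complexity of the whole path-norm ball. At radius $P_0$ this complexity is of the order of the noise. We use the much smaller complexity of the part of the ball that fits most of the noise. This requires the exact constant in Theorem 3.1: by Theorem 4.1(b), losing any constant factor in the LR admits inconsistent minima.

**Remark 4.3.** If the prediction and the target are both clipped to $[-A,A]$, their mean squared difference is at most $2A\operatorname{err}(\theta)$. We do not prove consistency for the unclipped square loss.

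## 5 Conclusion

For two-layer ReLU networks trained on noisy labels, stable interpolation has a sharp critical LR. At that LR, every stable interpolator memorizes the noise and is nevertheless consistent. At any fixed fraction of it, stability no longer guarantees consistency.

These results describe the set of stable minima. They do not show that SGD reaches this set, or how long it would take. Other open questions are the unclipped square loss, the correct exponent of $\delta$ in Theorem 4.1, and the regime $n\gtrsim d^2$.

# Appendix

## A Technical background

We work in the whitened variable $z=\Sigma^{-1/2}x$. Every network can be written as $\sum_jc_j\sigma(w_j^Tz)$, with unit vectors $w_j$ and $\sum_j|c_j|=\|\theta\|_{\mathcal P}$. From now on, $w$ is a unit vector unless stated otherwise, and $dw$ is the uniform probability measure on the sphere. Set $k=\lfloor d/\log n\rfloor$. A *frame* is an orthonormal $k$-tuple $(w_1,\dots,w_k)$.

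We repeatedly use Gaussian concentration: an $L$-Lipschitz function of independent standard Gaussians exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$, and the same holds for the lower tail. This and the other standard inequalities named below can be found in Vershynin (2018).

### A.1 Properties of the sample

**Lemma A.1.** *The following hold w.h.p.*

1. *Uniformly in $i$, both $\|x_i\|^2$ and $\|z_i\|^2$ equal $(1+o(1))d$. For $i\ne l$, $(\hat z_i^T\hat z_l)^2\lesssim(\log n)/d$.*
2. *We have $\sum_iz_iz_i^T\succeq\frac n2I$. Moreover, $\|\sum_{i\in T}\hat z_i\hat z_i^T\|\le2$ whenever $|T|\le d/\log^4n$.*
3. *Uniformly in $w$, both $\frac1n\sum_i\sigma(w^Tz_i)^2$ and $\frac1n\sum_i\mathbf 1\{w^Tz_i>0\}$ are at least $\frac12-o(1)$.*
4. *We have $\sup_w\|\sum_i|w^Tz_i|z_i\|\lesssim\sqrt{nd\log n}$ and $\|\sum_i\xi_iz_i\|\lesssim\sqrt{nd}$.*
5. *Uniformly over frames and sets $T\subset[n]$,*
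$$\frac1k\sum_{i\in T}\sum_j(w_j^Tz_i)^2\le\big((1+o(1))\sqrt{|T|}+\sqrt d\big)^2.$$

*Proof.* Item 1 follows from the Hanson–Wright inequality, spherical concentration, and a union bound. Item 2 follows from the singular-value bounds for Gaussian matrices, with a union bound over $T$.

For item 3, half-spaces have VC dimension $d+1=o(n)$. So the empirical probabilities of $\{w^Tz>t\}$ converge uniformly in $(w,t)$. Integrate against $2t\,dt$ on $[0,A]$ and let $A\to\infty$.

For item 4, $|w^Tz_i|\,u^Tz_i$ is centered and sub-exponential for fixed unit $u,w$. Apply Bernstein's inequality on an $n^{-2}$-net of pairs $(u,w)$. The second estimate follows by conditioning on $\xi$.

For item 5, the maximum over frames of $(\sum_{i\in T}\sum_j(w_j^Tz_i)^2)^{1/2}$ is $1$-Lipschitz in the data. It is at most $\sqrt k$ times the spectral norm of $(z_i)_{i\in T}$, so its mean is at most $\sqrt k(\sqrt{|T|}+\sqrt d)$. A union bound over $T$ costs a deviation $C\sqrt{|T|\log n}=o(\sqrt{k|T|})$. ∎

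Items 1 and 3 give, w.h.p. and for all $\theta$, the trace bound of Wu and Su (2023) with its sharp constant. In the original parameters, it reads
$$\operatorname{tr}G(\theta)\ge\big(\tfrac12-o(1)\big)\sum_{j:\,w_j\ne0}\big(\|\Sigma^{1/2}w_j\|^2+d\,a_j^2\big)\ge(1-o(1))\sqrt d\,\|\theta\|_{\mathcal P}.\tag{1}$$

### A.2 Comparison with the spin glass

For a deterministic nonzero $\lambda\in\mathbb R^n$, define
$$V_\lambda(w)=\sum_i\lambda_i\varphi(w^Tz_i),\qquad H_\lambda=\sqrt d\,V_\lambda/\|\lambda\|.$$
The fields $H_\lambda$ and $H$ have the same mean and covariance. We call a sequence of vectors $\lambda$ *diffuse* if $\sqrt d\,\|\lambda\|_\infty/\|\lambda\|\to0$. The power series of $K$ contains only even powers, has nonnegative coefficients, and begins with $q^2/(4\pi)$. Since $K(1)\le1$,
$$q^2/(4\pi)\le K(q)\le q^2.\tag{2}$$

**Lemma A.2.** *Let $X$ be $H$ or $H_\lambda$, and let $\omega_X(\rho)=\sup_{\|w-w'\|\le\rho}|X(w)-X(w')|$. For $\rho\le1$ and $\beta\ge1$, with an absolute constant $C$,*
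$$\mathbb E\max|X|^2\le Cd^2,\qquad \mathbb E\,\omega_X(\rho)\le Cd\sqrt\rho,$$
$$0\le\mathbb E\max X-\frac1\beta\,\mathbb E\log\int e^{\beta X}dw\le\frac{Cd}{\sqrt\beta}.$$
*Moreover, $(2\pi)^{-1/2}-o(1)\le E_d\le1/2$.*

*Proof.* Since $\varphi$ is $\frac12$-Lipschitz, the increments of $X$ have sub-Gaussian norm at most $C\sqrt d\,\|w-w'\|$. Dudley's inequality and concentration give the first two bounds.

A spherical ball of radius $\rho$ has measure at least $(\rho/3)^d$. Integrating over the ball around a maximizer gives
$$\max X\ge\frac1\beta\log\int e^{\beta X}dw\ge\max X-\omega_X(\rho)-\frac d\beta\log\frac3\rho.$$
Take $\rho=1/\beta$.

Sudakov–Fernique comparison with $\frac12\sqrt d\,g^Tw$, where $g\sim\mathcal N(0,I_d)$, gives $E_d\le1/2$. The quadratic component of $H$ is $\sqrt{d/(4\pi)}\,w^TMw$, where $M$ has i.i.d. standard Gaussian entries. Its expected maximum is $(1+o(1))d/\sqrt{2\pi}$. By Jensen's inequality, adding the other independent components cannot decrease this value. ∎

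The next lemma is a Lindeberg replacement, as in Carmona and Hu (2006).

**Lemma A.3.** *Fix $\beta>0$ and let $\lambda$ be diffuse. For a nonzero finite measure $\mu$ on pairs of unit vectors, put $\Phi(X)=\log\int e^{\beta(X(w)+X(w'))}d\mu$. Then $\mathbb E\Phi(H_\lambda)-\mathbb E\Phi(H)=o(d)$, uniformly in $\mu$.*

*Proof.* Assume $\|\lambda\|=1$. In law, $H=\sqrt d\sum_i\lambda_iF_i$, where the $F_i$ are independent Gaussian fields with covariance $K$. We replace $\varphi(w^Tz_i)$ by $F_i(w)$ one index at a time.

At step $i$, let $\langle\cdot\rangle$ be the Gibbs average formed from $\mu$ and all the other terms. Let $Y$ be either $\varphi(w^Tz_i)+\varphi(w'^Tz_i)$ or $F_i(w)+F_i(w')$. We must compare the two values of $\mathbb E\psi(t_i)$, where
$$\psi(t)=\log\langle e^{tY}\rangle,\qquad t_i=\beta\sqrt d\,\lambda_i=o(1).$$
The field $Y$ is independent of $\langle\cdot\rangle$, so $\mathbb E\psi'(0)$ and $\mathbb E\psi''(0)$ agree for the two choices. By Jensen's inequality,
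$$|\psi'''(t)|\le8\,\langle|Y|^3e^{tY}\rangle\langle e^{-tY}\rangle.$$
For $|t|\le1$, the expectation of the right side is bounded by an absolute constant, by Cauchy–Schwarz and the sub-Gaussianity of each value of $Y$. The total error is therefore at most $C\sum_i|t_i|^3\le C\beta^3d^{3/2}\|\lambda\|_\infty=o(d)$. ∎

Taking $\mu$ on the diagonal gives the same result for a single copy of the sphere. Combine it with Lemma A.2 and let $\beta\to\infty$ after $d\to\infty$. Since $\max(\pm H_\lambda)$ has fluctuations of order $\sqrt d$, every diffuse $\lambda$ satisfies
$$\mathbb E\max H_\lambda=(E_d+o(1))d,\qquad \mathbb E\max|H_\lambda|=(E_d+o(1))d.\tag{3}$$

## B Missing proofs of Section 3

### B.1 Orthogonal near-ground states

Let $H^1,H^2$ be jointly Gaussian copies of $H$ with cross-covariance $r\,dK$. Let $\langle\cdot\rangle_r$ average over $(w,w')$ with density proportional to $e^{\beta H^1(w)+\beta H^2(w')}$, and write $q=w^Tw'$. The next lemma is the argument of Chatterjee (2009), applied to moments whose order is proportional to $d$.

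**Lemma B.1.** *Fix $\beta\ge1$, $r\in(0,1)$ and $\varepsilon>0$. There is $a>0$ such that $\mathbb E\langle q^{2\ell}\rangle_r\le\varepsilon^{2\ell}$ for $\ell=\lfloor ad\rfloor$.*

*Proof.* For $u\ge0$, put $F=e^{udK(q)}$ and $\psi(r,u)=\mathbb E\langle F\rangle_r$. Let $(\bar w,\bar w')$ be an independent replica. Gaussian integration by parts gives
$$\partial_r\psi=\beta^2d\;\mathbb E\big\langle F\,[K(w^Tw')-K(\bar w^Tw')-K(w^T\bar w')+K(\bar w^T\bar w')]\big\rangle_r.$$
We have $K\ge0$. Also $\langle F\rangle_r\langle K\rangle_r\le\langle FK\rangle_r$, because $F$ is an increasing function of $K(q)$. Hence $\partial_r\psi\le2\beta^2\partial_u\psi$, and so $\psi(r,u)\le\psi(0,u+2\beta^2r)$.

At $r=0$, after averaging over the fields, $w$ and $w'$ are independent and uniform. The even moments of $\sqrt d\,q$ are then at most those of a standard Gaussian, so (2) gives $\psi(0,1/4)\le\sqrt2$. With $r_0=1/(16\beta^2)$, we obtain $\psi(r_0,1/8)\le\sqrt2$. By (2) again,
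$$\mathbb E\langle q^{2\ell}\rangle_{r_0}\le(C\ell/d)^\ell.$$

Let $T(H)$ be the Gibbs average of $w^{\otimes2\ell}$. Then $\chi(r):=\mathbb E\langle q^{2\ell}\rangle_r$ is the expected inner product of $T(H^1)$ and $T(H^2)$. The Hermite expansion of $T$ gives $\chi(r)=\sum_jb_jr^j$, with $b_j\ge0$ and $\chi(1)\le1$.

By monotonicity we may assume $r\ge r_0$. Write $r=r_0^\alpha$ with $\alpha\in(0,1]$. Hölder's inequality gives $\chi(r)\le\chi(r_0)^\alpha\le(Ca)^{\alpha\ell}$. Choose $a$ small. ∎

Let $M(\lambda)$ be the maximum of $\frac1k\sum_jV_\lambda(w_j)$ over frames.

**Lemma B.2.** *For each $\varepsilon\in(0,1/4)$ there is $C_\varepsilon$ such that, for all large $d$ and all deterministic $\lambda$,*
$$\mathbb EM(\lambda)\ge(E_d-\varepsilon)\sqrt d\,\|\lambda\|-C_\varepsilon d\,\|\lambda\|_\infty.$$

*Proof.* We always have $\mathbb EM(\lambda)\ge0$. So if no constant works, there is a diffuse sequence of counterexamples. It therefore suffices to show that, for diffuse $\lambda$, the best frame average of $H_\lambda$ has expectation at least $(E_d-o(1))d$.

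Fix $\beta\ge1$, $r\in(0,1)$ and $\rho\in(0,1/4)$. Let $F^1,F^2$ be copies of $H$, independent of each other and of the data, and set
$$X^j=\sqrt r\,H_\lambda+\sqrt{1-r}\,F^j.$$
Let $\langle\cdot\rangle$ be the product Gibbs average for $(X^1,X^2)$ at inverse temperature $\beta$. Let $\pi$ be the Gibbs measure of $X^1$ averaged over $F^1$. Thus $\pi$ depends only on the data, and averaging $\langle\cdot\rangle$ over $F^1,F^2$ gives $\pi\otimes\pi$.

**Step 1: $\pi$ is nearly orthogonal to every small subspace.** Take $\ell=\lfloor ad\rfloor$ from Lemma B.1 with tolerance $\rho^2/8$. Condition on $F^1,F^2$, and apply Lemma A.3 to the numerator and the denominator of $\langle q^{2\ell}\rangle$. Together with Jensen's inequality in the Gaussian model, this gives
$$\mathbb E\log\langle q^{2\ell}\rangle\le2\ell\log(\rho^2/8)+o(d).$$
The logarithm is $O(\beta\sqrt d)$-Lipschitz in the underlying Gaussians. Hence $\langle q^{2\ell}\rangle\le(\rho^2/4)^{2\ell}$, except with exponentially small probability. On this event, $\langle\mathbf 1\{|q|\ge\rho^2/2\}\rangle\le4^{-\ell}$. By Markov's inequality, there is a constant $a'>0$ such that, w.h.p. over the data,
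$$(\pi\otimes\pi)\{|q|\ge\rho^2/2\}\le e^{-a'd}.\tag{4}$$

Assume (4), and consider a cap $A=\{w:u^Tw\ge\rho\}$ with $\|u\|=1$ and $\pi(A)>0$. Two independent samples from $\pi(\cdot\mid A)$ have $\mathbb Eq\ge\rho^2$. They therefore satisfy $q\ge\rho^2/2$ with probability at least $\rho^2/2$, and so $\pi(A)^2\le2\rho^{-2}e^{-a'd}$.

The unit sphere of a subspace $U$ with $\dim U\le k$ has a $\frac12$-net of size at most $5^k$. Since $k=o(d)$, it follows that
$$\pi\{w:\|\operatorname{Proj}_Uw\|\ge2\rho\}=o(1),\quad\text{uniformly in }U.\tag{5}$$

**Step 2: $\pi$ is concentrated on near-maximizers.** Let $D=\int(\max H_\lambda-H_\lambda)\,d\pi\ge0$. Relative entropy is nonnegative, so $\langle X^1\rangle\ge\beta^{-1}\log\int e^{\beta X^1}dw$. By Lemmas A.2 and A.3,
$$\mathbb E\langle X^1\rangle\ge(E_d-C\beta^{-1/2}-o(1))d.$$
Also $\mathbb E\max|X^1-H_\lambda|\le Cd\sqrt{1-r}$. With (3), this gives
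$$\mathbb ED\le Cd\big(\beta^{-1/2}+\sqrt{1-r}\big)+o(d).$$
By Markov's inequality, $\pi\{H_\lambda\ge\max H_\lambda-2D\}\ge1/2$.

**Step 3: build the frame.** Assume (4), and let $U$ be the span of the vectors chosen so far. By (5) and Step 2, some $w$ satisfies both $\|\operatorname{Proj}_Uw\|<2\rho$ and $H_\lambda(w)\ge\max H_\lambda-2D$. Its normalized projection onto $U^\perp$ is within $4\rho$ of $w$, and we take it as the next vector.

After $k$ steps we have a frame whose values are all at least $\max H_\lambda-2D-\omega_{H_\lambda}(4\rho)$. By Lemma A.2 and Cauchy–Schwarz, the event where (4) fails contributes $o(d)$ to the expectation. The expected best frame average is thus at least
$$\big(E_d-C\beta^{-1/2}-C\sqrt{1-r}-C\sqrt\rho-o(1)\big)d.$$
Finally, let $\beta\to\infty$, $r\to1$ and $\rho\to0$. ∎

### B.2 Uniform bounds for the dual problem

For $\lambda\in\mathbb R^n$ and $\nu\in\mathbb R^n_{\ge0}$, define
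$$N(\lambda,\nu)=\sup_{w,\,s=\pm1}\Big[\frac s2\sum_i\lambda_i|w^Tz_i|-\sum_i\nu_i(w^Tz_i)^2\Big].$$

**Lemma B.3.** *Fix $\varepsilon\in(0,1/4)$. W.h.p., for all $\lambda$, all $\nu\ge0$ and all $S\subset[n]$,*
$$N(\lambda,\nu)\ge(E_d-\varepsilon)\sqrt d\,\|\lambda_S\|-(1+\varepsilon)\|\nu\|_1-C_\varepsilon d\big(\|\lambda_S\|_\infty+\|\nu_S\|_\infty\big)-n^{-2}\|\lambda\|.$$

*Proof.* First fix $(\lambda,\nu,S)$. Let
$$\Psi(w)=V_{\lambda_{S^c}}(w)-\sum_{i\notin S}\nu_i(w^Tz_i)^2,$$
and let $Y$ be the largest frame average of $V_{\lambda_S}+\Psi$. Condition on $(z_i)_{i\notin S}$, which fixes $\Psi$.

Applying an independent uniform rotation to $(z_i)_{i\in S}$ preserves their law. It also makes each vector of an optimal frame for $V_{\lambda_S}$ uniform on the sphere. Hence the conditional mean of $Y$ is at least $\mathbb EM(\lambda_S)+\int\Psi\,dw$.

For a frame, the map $z\mapsto\frac1k\sum_j\varphi(w_j^Tz)$ is $1/(2\sqrt k)$-Lipschitz. So $Y$ is $\|\lambda_S\|/(2\sqrt k)$-Lipschitz in $(z_i)_{i\in S}$. By concentration and Lemma B.2 with $\varepsilon/2$,
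$$Y\ge(E_d-\varepsilon)\sqrt d\,\|\lambda_S\|-C_\varepsilon d\,\|\lambda_S\|_\infty+\int\Psi\,dw,\tag{6}$$
except with probability $e^{-\varepsilon^2kd/2}$.

Since $n\log n=o(kd)$, we may take a union bound over all $S$ and an $n^{-10}$-net of $\{\|\lambda\|+\|\nu\|\le1\}$. By Lemma A.1(1), both sides of (6) are $O(d\sqrt n)$-Lipschitz in $(\lambda,\nu)$. By homogeneity, (6) then holds for all $(\lambda,\nu,S)$ with an additive error of at most $n^{-2}(\|\lambda\|+\|\nu\|)$.

It remains to include $\nu_S$. Apply Lemma A.1(5) to the sets $\{i\in S:\nu_i>t\}$ and integrate over $0\le t\le\|\nu_S\|_\infty$. For every frame, this gives
$$\frac1k\sum_j\sum_{i\in S}\nu_i(w_j^Tz_i)^2\le(1+\varepsilon/2)\|\nu_S\|_1+C_\varepsilon d\,\|\nu_S\|_\infty.$$
Now average the resulting lower bounds on $N$ obtained from $\lambda$ and from $-\lambda$. The constant by which $|t|/2$ differs from $\varphi(t)$ cancels, as does $\int V_{\lambda_{S^c}}dw$. Finally, $\int(w^Tz_i)^2dw=\|z_i\|^2/d=1+o(1)$. ∎

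Lemma B.3 says little when $\lambda$ is concentrated on a few samples. The next lemma covers that case. Set $n_0=\lfloor d/\log^4n\rfloor$.

**Lemma B.4.** *W.h.p., for all $\lambda$, all $\nu\ge0$ and all $T$ with $|T|=n_0$,*
$$\|\lambda_T\|_1\le C\big(\max(N(\lambda,\nu),0)+\|\nu\|_1\big)+o\big(n_0/\sqrt d\big)\|\lambda_{T^c}\|.$$

*Proof.* For a set $T$ and signs $(s_i)_{i\in T}$, define
$$A_0=\sum_{i\in T}s_i\hat z_i\hat z_i^T,\qquad A=\frac15\Big(A_0-\frac{\operatorname{tr}A_0}{d}I\Big),\qquad \alpha_i=\hat z_i^TA\hat z_i.$$
Let $b=Cn_0(\log n)/d=o(1)$. By Lemma A.1(1–2), we have $\|A\|\le1/2$ and $\|A\|_F^2\le n_0$. Moreover, $|\alpha_i-s_i/5|\le b$ for $i\in T$, and $|\alpha_i|\le b$ for $i\notin T$.

Given $(z_i)_{i\in T}$, the variables $\alpha_i$ with $i\notin T$ are independent. Since $A$ is traceless, $\mathbb E\alpha_i^2\le2\|A\|_F^2/d^2$. Apply the Chernoff bound to $\min(\alpha_i^2,b^2)$, and take a union bound over the at most $(2n)^{n_0}$ choices of $(T,s)$. W.h.p., all choices satisfy
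$$\sum_{i\notin T}\alpha_i^2\lesssim\frac{n\,n_0}{d^2}+b^2n_0\log n=o(n_0^2/d).\tag{7}$$

By the definition of $N$, every nonzero $u\in\mathbb R^d$ satisfies
$$\frac12\Big|\sum_i\lambda_i|u^Tz_i|\Big|\le\|u\|\,N(\lambda,\nu)+\sum_i\nu_i\frac{(u^Tz_i)^2}{\|u\|}.$$
Take $u\sim\mathcal N(0,(I+A)/d)$. Then $\mathbb E\|u\|\le1$, and $\mathbb E[(u^Tz_i)^2/\|u\|]\le C$ by Cauchy–Schwarz. Also
$$\mathbb E|u^Tz_i|=\sqrt{2/\pi}\,\|z_i\|\sqrt{(1+\alpha_i)/d}.$$
Subtracting the same expectation with $A=0$ gives
$$\sum_i\lambda_i\frac{\|z_i\|}{\sqrt d}\big(\sqrt{1+\alpha_i}-1\big)\le C\big(\max(N(\lambda,\nu),0)+\|\nu\|_1\big).$$
Choose $s_i$ to be the sign of $\lambda_i$. The terms in $T$ then sum to at least a constant times $\|\lambda_T\|_1$. The other terms are bounded by Cauchy–Schwarz and (7). ∎

### B.3 Proof of Proposition 3.2

It suffices to treat small $\varepsilon$ and to prove the statement with $4\varepsilon$ in place of $\varepsilon$. Define $P$ accordingly. Let $\mathcal C\subset\mathbb R^{2n}$ be the convex hull of the points
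$$\Big(\big(\tfrac s2|w^Tz_i|\big)_i,\ \big((w^Tz_i)^2\big)_i\Big),$$
where $s=\pm1$ and all $w^Tz_i\ne0$. We claim that
$$\big(v/P,\,(1+2\varepsilon)\mathbf 1\big)\in\mathcal C+\{0\}\times\mathbb R^n_{\ge0}.$$
Carathéodory's theorem then gives the proposition. The admissible $w$ are dense in the sphere. By the separation theorem, it therefore suffices to prove, for every nonzero $(\lambda,\nu)$ with $\nu\ge0$, that
$$\lambda^Tv<P\Lambda,\qquad\text{where }\Lambda=N(\lambda,\nu)+(1+2\varepsilon)\|\nu\|_1.\tag{8}$$

Averaging over uniform $w$ and $s$ shows that $N\ge-(1+o(1))\|\nu\|_1$. Hence $\varepsilon\|\nu\|_1\le\Lambda$ and $\max(N,0)\le\Lambda$. For every $S$, Lemma B.3 gives
$$(E_d-\varepsilon)\sqrt d\,\|\lambda_S\|\le\Lambda+C_\varepsilon d\big(\|\lambda_S\|_\infty+\|\nu_S\|_\infty\big)+n^{-2}\|\lambda\|.\tag{9}$$

**Step 1: a rough bound.** Let $T$ index the $n_0$ largest $|\lambda_i|$, and put $\alpha=\|\lambda_T\|_1/n_0$, so that $\|\lambda_{T^c}\|_\infty\le\alpha$. Let $S$ be $T^c$ with the indices of the $n_0$ largest $\nu_i$ removed. Then $\|\nu_S\|_\infty\le\|\nu\|_1/n_0$ and $\|\lambda_{T^c}\|\le\|\lambda_S\|+\sqrt{n_0}\,\alpha$. From (9) and Lemma B.4, respectively,
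$$\sqrt d\,\|\lambda_{T^c}\|\lesssim\Lambda\log^4n+d\alpha+n^{-2}\|\lambda\|,\qquad d\alpha\lesssim\Lambda\log^4n+o(\sqrt d)\|\lambda_{T^c}\|.$$
Since $\|\lambda\|\le n_0\alpha+\|\lambda_{T^c}\|$, these inequalities combine to give
$$d\alpha+\sqrt d\,\|\lambda_{T^c}\|\lesssim\Lambda\log^4n.\tag{10}$$
Together with $\varepsilon\|\nu\|_1\le\Lambda$, this shows that $\Lambda>0$.

**Step 2: the sharp bound.** Let $n_1=\lceil d\log^{10}n\rceil$. Now obtain $S$ from $T^c$ by removing the indices of its $n_1$ largest $|\lambda_i|$ and its $n_1$ largest $\nu_i$. By (10),
$$d\|\lambda_S\|_\infty\le\frac{d\|\lambda_{T^c}\|}{\sqrt{n_1}}=o(\Lambda),\qquad d\|\nu_S\|_\infty\le\frac{d\|\nu\|_1}{n_1}=o(\Lambda).$$
So (9) gives $(E_d-\varepsilon)\sqrt d\,\|\lambda_S\|\le(1+o(1))\Lambda$. On the removed coordinates,
$$\|\lambda_{S^c}\|_1\le n_0\alpha+\sqrt{2n_1}\,\|\lambda_{T^c}\|\lesssim\Lambda\log^9n.$$
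Therefore
$$\lambda^Tv\le\Lambda\Big[\frac{(1+o(1))\|v\|}{(E_d-\varepsilon)\sqrt d}+O(\log^9n)\|v\|_\infty\Big]<P\Lambda,$$
where the last step uses $E_d\ge0.39$. This proves (8). ∎

### B.4 Proof of Theorem 3.1

**Lemma B.5.** *Fix $t\ge0$ and $\varepsilon>0$. W.h.p., there is an interpolator $\theta$ with no zero pre-activation such that $f(\cdot;\theta)-f^*$ equals $tz^{(1)}$ plus an even function of $z$, and*
$$\max_i\|g_i\|^2\le(1+\varepsilon)\sqrt{n(\gamma^2+t^2)}\big/E_d.$$
*Here $z^{(1)}$ is the first coordinate of $z$.*

*Proof.* Apply Proposition 3.2, with a small tolerance $\varepsilon'$, to $v_i=\xi_i-tz_i^{(1)}$. W.h.p., $\|v\|^2=(1+o(1))n(\gamma^2+t^2)$ and $\|v\|_\infty\le\log n$. Thus
$$\sqrt d\,P=(1+\varepsilon'+o(1))\sqrt{n(\gamma^2+t^2)}\big/E_d.$$
The following network interpolates the data:
$$f^*+t\big[\sigma(z^{(1)})-\sigma(-z^{(1)})\big]+\frac P2\sum_jp_js_j\big[\sigma(w_j^Tz)+\sigma(-w_j^Tz)\big].$$
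Discard any zero terms. Realize each remaining term $c'\sigma(w^Tz)$ with outer weight $\operatorname{sign}(c')|c'|^{1/2}d^{-1/4}$ and inner weight $|c'|^{1/2}d^{1/4}\Sigma^{-1/2}w$. Its contribution to $\|g_i\|^2$ is
$$|c'|\sqrt d\,\Big[\sigma(w^Tz_i)^2+\mathbf 1\{w^Tz_i>0\}\,\|x_i\|^2/d\Big].$$
The neurons in the last sum therefore contribute
$$\frac{P\sqrt d}2\Big[\sum_jp_j(w_j^Tz_i)^2+\frac{\|x_i\|^2}d\Big]\le(1+\varepsilon')P\sqrt d.$$

The other neurons are deterministic, so their pre-activations are almost surely nonzero. Their coefficients $c_j$ satisfy $C_0:=\sum_j|c_j|=o(\sqrt{n/d}/\log n)$. For these neurons, $(\sum_j|c_j|(w_j^Tz)^2)^{1/2}$ has mean and Lipschitz constant at most $\sqrt{C_0}$. By concentration, they contribute $O(\sqrt d\,C_0\log n)=o(\sqrt n)$, uniformly in $i$. ∎

Taking $t=0$ and applying Proposition 2.3 proves Theorem 3.1(b).

For part (a), and for later use, let $\mathcal H_\kappa$ be the class of functions
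$$h(z)=\sum_jc_j\varphi(w_j^Tz)+b+u^Tz,\qquad \sum_j|c_j|\le\kappa P_0,\quad|b|\le\kappa P_0,\quad\|u\|\le\log n.$$
Every such $h$ is $(\kappa P_0+\log n)$-Lipschitz. Put $U_\lambda=\sup_{h\in\mathcal H_\kappa}\sum_i\lambda_ih(z_i)$.

**Lemma B.6.** *Fix $0<\kappa_0<\kappa$.*

*(a) W.h.p., every interpolator with $\|\theta\|_{\mathcal P}\le\kappa_0P_0$ satisfies $f(\cdot;\theta)-f^*\in\mathcal H_\kappa$.*

*(b) Uniformly over deterministic $\lambda$ with $\sqrt n\lesssim\|\lambda\|\lesssim\sqrt n$ and $\|\lambda\|_\infty\le\log n$, the function $U_\lambda$ is $o(n)$-Lipschitz in the inputs, and*
$$\mathbb EU_\lambda\le\kappa\gamma\sqrt n\,\|\lambda\|+\kappa P_0\Big|\sum_i\lambda_i\Big|+o(n).$$

*Proof.* (a) The difference $h=f(\cdot;\theta)-f^*$ is a network with $\sum_j|c_j|\le(\kappa_0+o(1))P_0$. The identity $\sigma(t)=\varphi(t)+(2\pi)^{-1/2}+t/2$ puts it in the required form and bounds $b$. To bound $u$, multiply $h(z_i)=\xi_i$ by $z_i$ and sum over $i$:
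$$\Big(\sum_iz_iz_i^T\Big)u=\sum_i\xi_iz_i-\frac12\sum_jc_j\sum_i|w_j^Tz_i|z_i.$$
By Lemma A.1(2) and (4), $\|u\|\lesssim(1+P_0\sqrt{\log n})\sqrt{d/n}\lesssim\sqrt{\log n}$.

(b) The Lipschitz constant is at most $(\kappa P_0+\log n)\|\lambda\|=o(n)$. Moreover,
$$U_\lambda\le\kappa P_0\max|V_\lambda|+\kappa P_0\Big|\sum_i\lambda_i\Big|+\log n\,\Big\|\sum_i\lambda_iz_i\Big\|.$$
The vector $\lambda$ is diffuse, so (3) applies to the first term. The last term has expectation $O(\sqrt{nd}\log n)=o(n)$. ∎

*Proof of Theorem 3.1(a).* Fix $\kappa_0<\kappa<1$ and condition on $\xi$. W.h.p., $\|\xi\|^2=(1+o(1))\gamma^2n$, $\|\xi\|_\infty\le\log n$ and $|\sum_i\xi_i|\le\sqrt n\log n$. By Lemma B.6(b) and concentration, $U_\xi\le(\kappa+o(1))\gamma^2n$ w.h.p.

An interpolator with $\|\theta\|_{\mathcal P}\le\kappa_0P_0$ would give $U_\xi\ge\|\xi\|^2$ by Lemma B.6(a), a contradiction. Hence all interpolators have $\|\theta\|_{\mathcal P}>\kappa_0P_0$. Take $\kappa_0>1-\varepsilon$, and apply (1) with $\sqrt d\,P_0=2/\eta_c$. ∎

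## C Missing proofs of Section 4

### C.1 Proof of Theorem 4.1

**Proposition C.1.** *Fix $\delta>0$. W.h.p., every interpolator with $\|\theta\|_{\mathcal P}\le\sqrt{1+1.05\,\delta}\;P_0$ has $\operatorname{err}(\theta)\le6\gamma\max(\delta^{1/3},\delta^{1/2})$.*

*Proof.* Define the constants
$$\delta'=1.1\,\delta,\qquad\kappa=\sqrt{1+\delta'},\qquad\tau=\min(1,\delta'^{1/3}),\qquad t=\gamma\sqrt{3\delta'/\tau+\tau^2}.$$

**Step 1: the validation set.** Condition on $\xi$. Let $I=\{i:|\xi_i|\le\tau\gamma\}$ and $J=[n]\setminus I$. W.h.p.,
$$|I|\ge\frac{\tau n}3,\qquad\|\xi\|^2=(1+o(1))\gamma^2n,\qquad\|\xi\|_\infty\le\log n,\qquad\Big|\sum_{i\in J}\xi_i\Big|\le\sqrt n\log n.$$
Since $\|\xi_I\|^2\le\tau^2\gamma^2|I|$, we have
$$\kappa^2\gamma^2n-\|\xi_J\|^2\le\gamma^2\big(\delta'n+\tau^2|I|\big)+o(n)\le t^2|I|+o(n).\tag{11}$$
Define
$$\mathcal F=\{h\in\mathcal H_\kappa:\ h(z_i)=\xi_i\text{ for all }i\in J\}.$$
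This class is determined by $z_J=(z_i)_{i\in J}$ and is independent of $z_I$. By Lemma B.6(a), w.h.p. it contains $f(\cdot;\theta)-f^*$ for every interpolator in the statement. We may therefore restrict attention to those $z_J$ for which it is nonempty.

**Step 2: the complexity of $\mathcal F$.** Let $(s_i)_{i\in I}$ be independent uniform signs. Set $\lambda_i=ts_i$ on $I$ and $\lambda_i=\xi_i$ on $J$. Every $h\in\mathcal F$ satisfies
$$t\sum_{i\in I}s_ih(z_i)=\sum_{i=1}^n\lambda_ih(z_i)-\|\xi_J\|^2\le U_\lambda-\|\xi_J\|^2.$$
By Lemma B.6(b), $\mathbb E[U_\lambda\mid z_J]$ is an $o(n)$-Lipschitz function of $z_J$. Also $P_0\,\mathbb E|\sum_i\lambda_i|=o(n)$. Hence, w.h.p.,
$$\mathbb E[U_\lambda\mid z_J]\le\kappa\gamma\sqrt n\sqrt{\|\xi_J\|^2+t^2|I|}+o(n)\le\frac12\big(\kappa^2\gamma^2n+\|\xi_J\|^2+t^2|I|\big)+o(n).$$
Combining this with (11) gives
$$\mathbb E\Big[\sup_{h\in\mathcal F}\sum_{i\in I}s_ih(z_i)\ \Big|\ z_J\Big]\le t|I|+o(n).\tag{12}$$

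**Step 3: from the validation set to the population.** Let
$$D=\sup_{h\in\mathcal F}\sum_{i\in I}\big(\mathbb E_z|h(z)|-|h(z_i)|\big).$$
Symmetrization, the contraction inequality and (12) give $\mathbb E[D\mid z_J]\le2t|I|+o(n)$. Given $z_J$, the function $D$ is Lipschitz in $z_I$ with constant $\sqrt n(\kappa P_0+\log n)=o(n)$. So $D\le2t|I|+o(n)$ w.h.p.

For an interpolator, $h=f(\cdot;\theta)-f^*$ satisfies $|h(z_i)|=|\xi_i|\le\tau\gamma$ on $I$. Therefore
$$\operatorname{err}(\theta)\le\tau\gamma+2t+o(1)\le5\gamma\max(\delta'^{1/3},\delta'^{1/2})+o(1).$$
Since $5\sqrt{1.1}<6$, the proposition follows. ∎

*Proof of Theorem 4.1.* (a) If $\operatorname{tr}G(\theta)\le2/\eta$, then (1) gives $\|\theta\|_{\mathcal P}\le(1+o(1))\sqrt{1+\delta}\,P_0$. Apply Proposition C.1.

(b) Since $\gamma^2+t^2<(1+\delta)\gamma^2$, Lemma B.5 with small $\varepsilon$ gives an interpolator with $\max_i\|g_i\|^2\le2/\eta$. It is linearly stable by Proposition 2.3. Its error function $h$ satisfies $h(z)-h(-z)=2tz^{(1)}$. Hence $\mathbb E|h|\ge t\,\mathbb E|z^{(1)}|=\sqrt{2/\pi}\,t$. ∎

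### C.2 Proof of Corollary 4.2

For each fixed $\delta>0$, Theorems 3.1(b) and 4.1(a) hold w.h.p. at $\eta=\eta_c/\sqrt{1+\delta}$. They therefore hold along some sequence $\delta=\delta_d\to0$ that decreases slowly enough. This proves the first claim.

By Theorem 3.1 and Proposition 2.3, the infimum of $\operatorname{tr}G$ over interpolators is $(1+o(1))\,2/\eta_c$. Theorem 4.1(a) thus applies to its near-minimizers for every fixed $\delta$.

Finally, let $\Sigma=I_d$. Then $\|\theta\|^2\ge2\|\theta\|_{\mathcal P}$, and equality can be reached by rescaling the neurons without changing the function. By (1) and the bound on the trace above, the least path norm of an interpolator is at most $(1+o(1))P_0$. So every near-minimizer of $\|\theta\|^2$ has path norm at most $(1+o(1))P_0$, and Proposition C.1 applies to it for every fixed $\delta$. ∎
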